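# The median of a smooth signal: sharp exponents for networks with one hidden layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Mhaskar and Hahm proved that generalized translation networks with $N$ neurons approximate every Lipschitz functional on the unit ball of the Hölder space $C^\alpha([-1,1]^s)$ with error $O((\log\log N/\log N)^{\alpha/s})$. We determine how far this can be improved for a standard nonlinear system, the median of the input signal. Up to a power of $\log\log N$, the least uniform error is $(\log N)^{-\theta}$, where $\theta=2s\alpha/(2s-1)$ for $0<\alpha\le1$, $\theta=2s/(2s-\alpha)$ for $1\le\alpha\le s$, and $\theta=1+\alpha/s$ for $\alpha\ge s$. The upper bound holds for the smooth activation functions considered by Mhaskar and Hahm. The lower bound holds for all locally bounded Borel activation functions, with no restriction on the size of the weights or on the way they are chosen.

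## 1 Introduction

The output of a nonlinear system at a fixed moment is a functional of its input. Sandberg [17] and Chen and Chen [5] showed that a continuous functional can be modelled on a compact set by linear measurements followed by one hidden layer. Mhaskar and Hahm [12] made this quantitative. For Lipschitz functionals and inputs of smoothness $\alpha$ in $s$ variables, their error is $O((\log\log N/\log N)^{\alpha/s})$. In $L^2$, they also proved that no method with $N$ continuously selected parameters can improve on $(\log N)^{-\alpha/s}$ for the whole class.

Song, Fan, Chen and Zhou [19] obtained similar upper bounds for deep ReLU networks. Further lower bounds are due to Lanthaler and Stuart [9], Lanthaler [8], and Liu and Shen [10]. These lower bounds concern whole classes, or functionals built for the purpose. They leave open whether logarithmic convergence is forced on the systems used in practice, and with what exponent.

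In this paper, we answer this question for the median filter, for every $\alpha>0$ and every $s\ge1$. The convergence is always logarithmic. Its exponent is always larger than $\alpha/s$, and the formula for it changes at $\alpha=1$ and at $\alpha=s$. The exponent is determined by the geometry of the level sets of the input, and not by the number of samples needed to resolve it.

The closest earlier results that we know concern finitely many unrelated inputs. Safran, Reichman and Valiant [16] proved mean square lower bounds for approximating their maximum with one hidden layer and exponentially bounded weights. Dutta, Safran and Valiant [6] approximate their median by deeper networks. Zhu and Ren [21] proved exponential lower bounds on the cube for a specially constructed target, with arbitrary weights and activation functions. Their test sends each ridge function to a matrix of rank at most one. Our lower bound uses a related rank argument, together with theorems of Sherstov [18] and Paturi [15].

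The upper bound borrows from quantum computation, although the proof needs none. That subject supplies the view of acceptance probabilities as polynomials [2], the estimator in Lemma 3.3 (a form of amplitude estimation [4]), the link between medians and counting [13], and the multilevel use of such estimators [7]. The exponent $1+\alpha/s$ is also that of quantum integration [14]. Our main new step is a local estimate of the volume of a superlevel set, whose error is small whenever the median is sensitive to that volume. It depends on a covering lemma in the spirit of Yomdin [20] and of Binyamini and Novikov [3]. We need charts with constant Jacobian, and prove the lemma in that form.

The results are stated and discussed in Section 2, and proved in Section 3.

## 2 Main Results

Let $s\ge1$ be an integer and $I:=[-1,1]^s$. Measures $|E|$ and integrals on $I$ are normalized so that $|I|=1$. For $\alpha>0$, let $r:=\lceil\alpha\rceil-1$. The Hölder ball $K_\alpha$ consists of all $f\in C^r(I)$ whose partial derivatives of orders $0,\dots,r$ are bounded by $1$, and for which

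$$|D^{\mathbf k}f(t)-D^{\mathbf k}f(t')|\le|t-t'|^{\alpha-r},\qquad t,t'\in I,\quad k_1+\dots+k_s=r .$$

The *median* of $f\in C(I)$ is the number $y=\operatorname{Med}f$ such that

$$|\{f\ge y\}|\ge1/2,\qquad|\{f\le y\}|\ge1/2 .\tag{2.1}$$

It is unique, since the preimage of the open interval between two such numbers would be a nonempty open set of measure zero. The first inequality in (2.1) holds exactly when $y\le\operatorname{Med}f$, and the second exactly when $y\ge\operatorname{Med}f$. Hence $|\operatorname{Med}f-\operatorname{Med}f'|\le\|f-f'\|_\infty$. The median therefore belongs to the class studied in [12], with $p=\infty$ and $\Omega(h)=h$.

We write

$$\theta:=\begin{cases}\dfrac{2s\alpha}{2s-1},&0<\alpha\le1,\\[2mm] \dfrac{2s}{2s-\alpha},&1\le\alpha\le s,\\[2mm] 1+\dfrac{\alpha}{s},&\alpha\ge s.\end{cases}\tag{2.2}$$

Unless stated otherwise, $c,c_0,c_1,\dots$ are positive constants depending only on $s$ and $\alpha$. The value of $c$ may change at each occurrence, and $A\sim B$ means that $A/B$ lies between two such constants.

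Our first theorem uses the networks of [12].

**Theorem 2.1** *Let $\alpha>0$ and $d\ge1$. Let $\phi:\mathbb R^d\to\mathbb R$ be infinitely differentiable near a point $\mathbf b$, with $D^{\mathbf k}\phi(\mathbf b)\ne0$ for all $\mathbf k\in\mathbb Z_+^d$. For every integer $N\ge16$, there exist an integer $D$, a continuous linear operator $L:C(I)\to\mathbb R^D$, real numbers $a_k$, and $d\times D$ matrices $A_k$ of rank $d$, such that*

$$\sup_{f\in K_\alpha}\Big|\operatorname{Med}f-\sum_{k=1}^Na_k\phi\big(A_kL(f)+\mathbf b\big)\Big|\le c\,\frac{(\log\log N)^{c_1}}{(\log N)^{\theta}}.\tag{2.3}$$

The hypothesis is satisfied, for example, by the squashing function and the Gaussian [11]. The next theorem shows that the exponent cannot be improved, even if every neuron has its own activation function and its own measurements.

**Theorem 2.2** *Let $\alpha>0$, and let $N,d\ge1$ be integers. For any linear maps $L_k:C(I)\to\mathbb R^d$ and any locally bounded Borel functions $\phi_k:\mathbb R^d\to\mathbb R$,*

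$$\sup_{f\in K_\alpha}\Big|\operatorname{Med}f-\sum_{k=1}^N\phi_k(L_kf)\Big|\ge c\,\big(\log N+d\log(2d)\big)^{-\theta}.\tag{2.4}$$

Unlike the lower bound in [12], this concerns a single functional and assumes nothing about the training. It retains the order $(\log N)^{-\theta}$ when $d$ grows like $\log N/\log\log N$. The restriction to one hidden layer is essential: a ReLU network which sorts the values of $f$ on a grid converges at an algebraic rate.

The following informal picture explains (2.2) for $\alpha\ge1$. Suppose that $k$ out of $m^s$ possible bumps, of width $1/m$ and height $m^{-\alpha}$, rise above the median. One more bump moves the median by $\epsilon$ only if its volume exceeds that of the set where $f$ lies between the old and new medians. The main interface contributes at least about $\epsilon$ to that volume, and the bumps contribute about $k\epsilon m^{\alpha-s}$. Detecting the extra bump requires $\log N$ of order $\sqrt{km^s}$. We therefore maximize $km^s$ subject to

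$$m^s\le1/\epsilon,\qquad k\le m^{-\alpha}/\epsilon,\qquad k\le m^s .$$

The first constraint is active when $\alpha<s$, and the last when $\alpha>s$.

Two consequences may be unexpected. First, $\theta>\min(\alpha,1)$ in every dimension, whereas $\alpha/s$ tends to zero with increasing $s$. Second, if $s\ge2$ and $\alpha<s$, the median is strictly easier to approximate than the maximum. Indeed, $\theta>2\alpha/s$ in this range, and we note at the end of Section 3 that $\max f$ satisfies (2.4) with the exponent $2\alpha/s$.

## 3 Proofs

To prove Theorem 2.1, we describe a random experiment which compares $\operatorname{Med}f$ with a given level. Its acceptance probability is a Fourier integral of controlled size in finitely many values of $f$. Such an integral can be replaced by a network, and we begin with this last step.

If $H(x)=\int e^{i\xi\cdot x}\,d\mu(\xi)$ on $\mathbb R^D$, we put

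$$\|H\|_*:=\int\Big(1+\sum_j|\xi_j|\Big)\,d|\mu|(\xi).$$

This norm is submultiplicative. The following lemma combines the sampling argument of Maurey and Barron [1] with the divided differences of [11].

**Lemma 3.1** *Let $\phi$ be as in Theorem 2.1, $V\ge2$, and $0<\epsilon<1$. If $H$ is real and $\|H\|_*\le V$, then some network $\sum a_k\phi(A_kx+\mathbf b)$ with at most $c(DV/\epsilon)^c$ neurons is within $6\epsilon$ of $H$ on $[-1,1]^D$.*

PROOF. Let $R:=V/\epsilon$. Discarding the frequencies with $\sum|\xi_j|>R$ changes $H$ by at most $\epsilon$. The real part of what remains is the expectation of a random function $V'\cos(\xi\cdot x+\vartheta)$ with $V'\le V$. These functions have Lipschitz constant at most $VR$ in the maximum norm. Hoeffding's inequality, applied on a grid of $(cVR/\epsilon)^D$ points, shows that some average of at most $cR^2D\log(VR/\epsilon)$ of them is uniformly within $3\epsilon$ of the expectation.

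On $|u|\le R$, the Taylor polynomial of $\cos(u+\vartheta)$ of degree $n=\lceil8R\rceil$ has error at most $e^{-R}\le\epsilon/V$. For $j\le n$, the $j$-th forward difference of the sequence $\phi(\mathbf b+lhu\mathbf e_1)$, $l=0,\dots,n$, divided by $h^j$, tends uniformly to $u^j\partial_1^j\phi(\mathbf b)$ as $h\to0$. Thus $n+1$ neurons approximate each Taylor polynomial in $u=\xi\cdot x$ arbitrarily well. $\square$

After appending zero coordinates to $x$ if $D<d$, an arbitrarily small perturbation gives all the matrices rank $d$.

Next comes the covering lemma. Its constants do not depend on the size of the coefficients of the polynomial.

**Lemma 3.2** *Let $P$ be a real polynomial in $s$ variables of degree at most $n$, and $0<\eta\le1/4$. There are at most $c(\log(1/\eta))^c$ smooth injective maps $\Phi_i:I\to I$ with the following properties. Each $\Phi_i$ has a constant nonzero Jacobian determinant. Both $\Phi_i$ and $P\circ\Phi_i$ have Lipschitz constant at most $c$. The sets $\Phi_i(I)$ cover $\{t\in I:|P(t)|<1\}$ except for a set of measure at most $c\eta$. Here the constants depend only on $n$ and $s$.*

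PROOF. Let $\mathbb D$ be the open unit disc. By a *chart* we mean a holomorphic map $\Phi:\mathbb D^s\to(2\mathbb D)^s$ which sends $(-1,1)^s$ into itself, and whose $j$-th component has the form $\lambda_ju_j+\zeta_j(u_1,\dots,u_{j-1})$ with a constant $\lambda_j>0$.

*Claim.* Let $S\not\equiv0$ be a real polynomial and $0<\rho\le1/2$. There are at most $c(\rho^{-1}\log(1/\eta))^c$ charts such that $S\circ\Phi$ has no zeros, and the sets $\Phi([-\rho,\rho]^s)$ cover $I$ except for measure $c\eta$. The constants depend only on $s$ and $\deg S$.

We use induction on $s$, the case $s=0$ being trivial. Write $t=(t',t_s)$, and replace $S$ by the square-free part of $(t_s^2-1)S$. Its leading coefficient and discriminant with respect to $t_s$ are nonzero polynomials in $t'$, of bounded degree. We apply the induction hypothesis to their product, with $\tau\rho$ in place of $\rho$, where

$$\tau:=\frac{\rho_0}{1000\log(1100/\eta)}$$

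and the absolute constant $\rho_0\in(0,1)$ is chosen below.

Let $\Psi$ be one of the resulting charts. The roots of $S(\Psi(u),\cdot)$ are holomorphic functions $z_j(u)$ on $\mathbb D^{s-1}$, distinct at every point. Two of them are the constants $\pm1$, and the others omit these values. By Montel's theorem, the holomorphic functions on $\mathbb D$ which omit $\pm1$ are equicontinuous at $0$ in the spherical metric. Restricting to complex lines through the origin, we may therefore choose $\rho_0$ so that, on $\rho_0\mathbb D^{s-1}$,

$$|z_j|\le5\ \text{ if }|z_j(0)|\le4,\qquad|z_j|>3\ \text{ otherwise.}$$

Call the roots of the first kind *small*. If $h$ is a difference of two small roots, then

$$|h(u)-h(0)|\le\tfrac1{100}\max(|h(0)|,\eta),\qquad u\in\tau\mathbb D^{s-1}.\tag{3.1}$$

Indeed, unless $h\equiv0$, the function $\omega=-\log(h/11)$ is holomorphic with positive real part on $\rho_0\mathbb D^{s-1}$. With $a:=\operatorname{Re}\omega(0)$, Carathéodory's inequality gives $|\omega(u)-\omega(0)|\le4a\tau/\rho_0$. Hence

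$$|h(u)-h(0)|\le11e^{-a}\big(e^{4a\tau/\rho_0}-1\big).$$

If $a\le2\log(1100/\eta)$, this is at most $|h(0)|/100$. Otherwise it is at most $11e^{-a/2}\le\eta/100$.

Now let $t'=\Psi(u^0)$ with $u^0\in[-\tau\rho,\tau\rho]^{s-1}$, and let $|t_s|<1$. Put $\Delta_j:=|t_s-z_j(u^0)|$, and let $\Delta=\Delta_i$ be the least of these numbers. Discarding a set of total measure $c\eta$, we assume that $\Delta\ge\eta$. Since $\pm1$ are roots, $\Delta\le1$, and so $z_i$ is small. The function $z_{i^*}(u):=\overline{z_i(\bar u)}$ is also a small root, and $\zeta:=(z_i+z_{i^*})/2$ is real at real points.

Choose a power of two $\lambda\in(\Delta/20,\Delta/10]$, and $w\in\rho\lambda\mathbb Z$ within $\rho\lambda$ of $t_s-\zeta(u^0)$. Then $|w|\le21\lambda$. Define

$$\Phi(u,u_s):=\big(\Psi(\tau u),\ \zeta(\tau u)+w+\lambda u_s\big),$$

and call its last component $Y$. We have $t\in\Phi([-\rho,\rho]^s)$. For each $\Psi$ there are at most $c\rho^{-1}\log(1/\eta)$ choices of $(i,\lambda,w)$, which gives the required count.

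Let $z_j$ be small, and let $h$ be $z_i-z_j$ or $z_{i^*}-z_j$. Since $|h(u^0)|\le2\Delta_j$, (3.1) gives first $\max(|h(0)|,\eta)\le3\Delta_j$, and then $|h(\tau u)-h(u^0)|\le0.06\Delta_j$. Consequently, on $\mathbb D^s$,

$$\big|\big(Y-z_j(\tau u)\big)-\big(t_s-z_j(u^0)\big)\big|\le0.06\Delta_j+2\lambda\le\Delta_j/2 .$$

Thus $Y$ avoids every small root. Taking for $z_j$ the one of $\pm1$ nearer to $t_s$, we get $|Y|\le3/2$, so $Y$ avoids the other roots as well. Finally, $Y$ omits $\pm1$ and takes the value $t_s$ at a real point, so it lies in $(-1,1)$ at all real points. The claim is proved.

To obtain the lemma, we may assume that $\{|P|<1\}$ is nonempty. Apply the claim to $S=P^2-1$ with $\rho=1/2$, and keep the charts for which $\Phi([-1/2,1/2]^s)$ meets that set. Then $P\circ\Phi$ omits $\pm1$ and is real at real points, so $|P(\Phi(0))|<1$. By Schottky's theorem, $|P\circ\Phi|\le c$ on $\frac34\mathbb D^s$. Cauchy's estimates now show that the maps $u\mapsto\Phi(u/2)$, $u\in I$, have the stated Lipschitz bounds. Injectivity and constancy of the Jacobian follow from their triangular form. $\square$

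The next lemma estimates a number by a random variable whose law depends polynomially on that number.

**Lemma 3.3** *Let $M\ge1$ be an integer. To each $u\in[0,1]$ one can assign a random variable $\hat u\in[0,1]$ with $\mathbb E(\sqrt{\hat u}-\sqrt u)^2\le c/M^2$, in such a way that $\mathbb P(\hat u\in E)$ is a polynomial in $u$ of degree at most $2M$ for every Borel set $E$.*

PROOF. Write $u=\sin^2(\vartheta/2)$, and put $\hat u:=\sin^2((\vartheta+\zeta)/2)$. Here $\zeta\in[-\pi,\pi]$ has as its density the Jackson kernel, a multiple of $(\sin(M\zeta/2)/\sin(\zeta/2))^4$. Then $|\sqrt{\hat u}-\sqrt u|\le|\zeta|/2$ and $\mathbb E\zeta^2\le c/M^2$. The probability in question is the convolution of this kernel with an even function. It is therefore an even trigonometric polynomial in $\vartheta$ of degree at most $2M$, and hence a polynomial in $u$. $\square$

Until further notice, let $\alpha\ge1$. Let $J$ be a large integer; constant factors will be absorbed into powers of $J$. Let $\mathcal Q_j$ be the partition of $I$ into $T_j:=2^{js}$ congruent cubes, and put

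$$\delta_j:=2^{-j\alpha},\qquad\epsilon:=A\delta_J,$$

where the constant $A\ge1$ is fixed in Lemma 3.5.

We take $x=L(f)\in[-1,1]^D$ to be the vector of values of $f$ on a grid of mesh comparable to $\epsilon^2$. Fix a smooth function $\omega\ge0$, supported in $(-1,1)$, with $\sum_{l\in\mathbb Z}\omega(\cdot-l)=1$. A *reading* at $t\in I$ selects the coordinate $x_i$ belonging to a nearest grid point, and returns $l\epsilon^2$ with probability $\omega(x_i/\epsilon^2-l)$. Each reading uses fresh randomness. For $f\in K_\alpha$, the answer is always within $c\epsilon^2$ of $f(t)$.

Suppose that a procedure makes at most $q\ge1$ readings, chosen adaptively and at random, and returns $0$ or $1$. The probability that it returns $1$ agrees on $[-1,1]^D$ with a real function $H$ satisfying

$$\|H\|_*\le\epsilon^{-cq}.\tag{3.2}$$

For a deterministic decision tree, $H$ is a sum of at most $(c\epsilon^{-2})^q$ products, each with at most $q$ factors of norm at most $c\epsilon^{-2}$. The general case is a convex combination of finitely many such trees.

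For $f\in K_\alpha$ and a level $y\in[-1,1]$, we write

$$\psi(u):=\frac1{1+e^{-u}},\qquad v:=\psi\Big(\frac{f-y}{\epsilon}\Big).$$

Let $v_Q$ and $g_Q$ be the means of $v$ and of $v(1-v)$ over a cube $Q$, and put $\gamma:=g_I+\epsilon$. We shall use the identity $\psi'=\psi(1-\psi)$, and Poincaré's inequality for Lipschitz functions $w$:

$$\int_I\int_I|w(t)-w(t')|\,dt\,dt'\le c\int_I|\nabla w|.\tag{3.3}$$

The following lemma shows that it suffices to find $v_I$ to within a small multiple of $\gamma$.

**Lemma 3.4** *There is $c_0>0$, depending only on $s$, with the following property for all sufficiently small $\epsilon$. If $|\operatorname{Med}f-y|\ge2\epsilon\log(1/\epsilon)$, then $v_I-1/2$ has the sign of $\operatorname{Med}f-y$, and $|v_I-1/2|\ge c_0\gamma$.*

PROOF. By symmetry, assume that $\operatorname{Med}f>y$. Then $v\ge1-\epsilon^2$ on at least half of $I$, so

$$v_I-g_I=\int_Iv^2\ge1/2-\epsilon^2 .$$

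The assertion is clear if $v_I\ge3/4$. Otherwise $1/4\le v_I\le3/4$, and (3.3) gives

$$\frac3{16}\le v_I(1-v_I)=g_I+\int_I(v-v_I)^2\le\frac{c\,g_I}{\epsilon}.$$

Hence $g_I\ge c\epsilon$, and $v_I-1/2\ge g_I-\epsilon^2\ge c_0\gamma$. $\square$

We now construct the local estimates. Simply replacing $f$ by a polynomial on a large cube would not suffice. The function might stay near the level $y$ without crossing it, and the resulting error would not be controlled by $g_Q$.

**Lemma 3.5** *If $A$ is a sufficiently large constant, the following holds for all large $J$. For each $y$ and each $Q\in\mathcal Q_j$, $1\le j\le J$, a procedure with at most $J^c$ readings returns $\sigma_Q\in[0,1]$ such that, for all $f\in K_\alpha$,*

$$\mathbb E|\sigma_Q-v_Q|\le J^c\,\frac{\delta_j}{\epsilon}\,(g_Q+\epsilon).\tag{3.4}$$

*If $j=J$, then $|\sigma_Q-v_Q|\le c_0g_Q/2$ for every outcome.*

PROOF. We rescale $Q$ to $I$. Take readings on a fixed tensor grid of $(r+1)^s$ points, and interpolate them by a polynomial $P$ of coordinatewise degree at most $r$. For large $J$ we have $\epsilon^2\le\delta_J$. Comparison with the Taylor polynomial of $f$ then shows that $f-P$ has supremum norm and Lipschitz constant at most $\kappa\delta_j$, where $\kappa$ depends only on $s$ and $\alpha$.

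If $j=J$, let $\sigma_Q$ be the mean of $\psi((P-y)/\epsilon)$. Since $\psi'(u+w)\le e^{|w|}\psi'(u)$, we have $|\sigma_Q-v_Q|\le(\kappa/A)e^{\kappa/A}g_Q$. We fix $A$ so that this is at most $c_0g_Q/2$. This also gives (3.4) for $j=J$.

If $j<J$, put

$$\Theta:=\kappa\delta_j+\epsilon\log(1/\epsilon)\le cJ\delta_j,\qquad U:=\{|P-y|<\Theta\}.$$

Apply Lemma 3.2 to $(P-y)/\Theta$ with $\eta=\epsilon$, fixing one covering for each of the finitely many possible $P$. We obtain at most $J^c$ sets $U_i=\Phi_i(I)$. Choose a uniformly distributed point $t_i$ in each. One reading at $t_i$ gives a number $\hat v_i\in[0,1]$ within $c\epsilon$ of $v(t_i)$.

Define a function $\hat v$ as follows. Outside $U$, it is the indicator of $\{P>y\}$, which is within $\epsilon$ of $v$ there. At a covered point of $U$, it equals $\hat v_i$ for the first $U_i$ containing the point. At the remaining points it is zero. Let $\sigma_Q$ be the mean of $\hat v$. Conditionally on $P$,

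$$\mathbb E|\sigma_Q-v_Q|\le c\epsilon+\sum_i\mathbb E\int_{U_i}|v(t)-v(t_i)|\,dt .$$

The function $f\circ\Phi_i=(f-P)\circ\Phi_i+P\circ\Phi_i$ has Lipschitz constant at most $cJ\delta_j$. Moreover, $\Phi_i$ carries the uniform distribution on $I$ to that on $U_i$. Applying (3.3) to $v\circ\Phi_i$, we bound the $i$-th term by

$$cJ\,\frac{\delta_j}\epsilon\int_{U_i}v(1-v)\le cJ\,\frac{\delta_j}\epsilon\,g_Q .$$

Since $\delta_j/\epsilon\ge1/A$, (3.4) follows. $\square$

PROOF OF THEOREM 2.1. We continue with $\alpha\ge1$, and fix $y$.

*The experiment.* Run the procedures of Lemma 3.5 independently on all the cubes, and set $\sigma_I:=0$. For $Q\in\mathcal Q_j$, $0\le j<J$, subtract $\sigma_Q$ from the mean of $\sigma_{Q'}$ over the $2^s$ children $Q'$ of $Q$. Round the result towards zero to a multiple of $2^{-B}$, where $B:=\lceil2\log_2(1/\epsilon)\rceil$, and call it $w_Q$. By telescoping and the last assertion of Lemma 3.5,

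$$\Big|\sum_{j=0}^{J-1}\frac1{T_j}\sum_{Q\in\mathcal Q_j}w_Q-v_I\Big|\le\frac{c_0\gamma}2+J\epsilon^2.\tag{3.5}$$

Put $\mu_j:=T_j^{-1}\sum_{Q\in\mathcal Q_j}|w_Q|$. Since $v_Q$ is the mean of the numbers $v_{Q'}$, (3.4) and Markov's inequality give a constant $c_2$ such that, with probability at least $7/8$,

$$\mu_j\le J^{c_2}\,\frac{\delta_j}\epsilon\,\gamma,\qquad1\le j<J.\tag{3.6}$$

Expand the positive and negative parts of $w_Q$ in binary:

$$w_Q=\sum_{l=0}^B2^{-l}\big(X^+_{Q,l}-X^-_{Q,l}\big),\qquad X^\pm_{Q,l}\in\{0,1\}.$$

Let $u^\pm_{j,l}$ be the mean of $X^\pm_{Q,l}$ over $Q\in\mathcal Q_j$. These means are multiples of $1/T_j$, and $\sum_{l,\pm}2^{-l}u^\pm_{j,l}=\mu_j$. Set

$$k_0:=\epsilon^{-1/\theta},\qquad k:=J^{c_2+2}k_0,\qquad M:=\lceil J^2k\rceil .$$

Apply Lemma 3.3 independently to each of these at most $cJ^2$ means. By Chebyshev's inequality, with probability at least $7/8$ all the estimates satisfy

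$$|\sqrt{\hat u}-\sqrt u|\le\frac1k,\quad\text{and hence}\quad|\hat u-u|\le\frac{2\sqrt u}{k}+\frac1{k^2}.\tag{3.7}$$

Round each $\hat u$ at level $j$ to a nearest multiple $\tilde u$ of $1/T_j$. The experiment *accepts* if

$$\sum_{j,l}2^{-l}\big(\tilde u^+_{j,l}-\tilde u^-_{j,l}\big)>1/2 .$$

*Its accuracy.* Assume (3.6) and (3.7). Rounding gives $\tilde u=u$ whenever $|\hat u-u|<1/(2T_j)$, and otherwise at most doubles the error. Thus

$$|\tilde u-u|\le\min\big(2|\hat u-u|,\ 4T_j|\hat u-u|^2\big).\tag{3.8}$$

We show that $e_j:=\sum_{l,\pm}2^{-l}|\tilde u^\pm_{j,l}-u^\pm_{j,l}|$ is at most $c\gamma/J^2$. There are three cases.

(a) Suppose that $T_j\le k_0$; this includes $j=0$. Then $|\hat u-u|\le2/k<1/(2T_j)$, and so $e_j=0$.

(b) Suppose that $T_j>k_0$ and $T_j\delta_j\le\epsilon k_0^2$. Then $T_j\le Ak_0^2<k^2/2$. If $u=0$, (3.7) gives $\tilde u=0$. If $u>0$, then $u\ge1/T_j>k^{-2}$, so $|\hat u-u|\le3\sqrt u/k$. By (3.8) and (3.6),

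$$e_j\le36\,T_j\mu_j/k^2\le36\,J^{c_2}\gamma\,k_0^2/k^2\le c\gamma/J^2 .$$

(c) Suppose that $T_j>k_0$ and $T_j\delta_j>\epsilon k_0^2$. This is impossible for $\alpha\ge s$, because then

$$T_j\delta_j=T_j^{1-\alpha/s}\le k_0^{1-\alpha/s}=\epsilon k_0^2 .$$

Hence $\alpha<s$ and $\epsilon k_0^2=\epsilon^{\alpha/s-1}\ge1$. It follows that $T_j>1/\epsilon$, and that $\delta_j<\epsilon^{\alpha/s}=\epsilon^2k_0^2$. Now (3.6) gives $\mu_j\le J^{c_2}k_0^2\gamma^2$, and also $k_0^{-2}\le\gamma$. By (3.7), (3.8) and the Cauchy–Schwarz inequality,

$$e_j\le8\sqrt{\mu_j}/k+8/k^2\le c\gamma/J^2 .$$

Together with (3.5), these bounds show that the sum tested by the experiment differs from $v_I$ by less than $c_0\gamma$ when $J$ is large. Let $Z_y(x)$ be the acceptance probability. By Lemma 3.4,

$$Z_y(L(f))\ \begin{cases}\ge3/4,&\operatorname{Med}f\ge y+2\epsilon\log(1/\epsilon),\\ \le1/4,&\operatorname{Med}f\le y-2\epsilon\log(1/\epsilon).\end{cases}\tag{3.9}$$

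*The norm of $Z_y$.* Conditionally on all the $\sigma_Q$, the acceptance probability is a polynomial in the $\nu\le cJ^2$ variables $u^\pm_{j,l}$. It has degree at most $2M$ in each variable, and is bounded by $1$ on $[0,1]^\nu$.

By Bernstein's inequality for ellipses, a univariate polynomial of degree $n$ bounded by $1$ on $[0,1]$ is bounded by $6^n$ on the unit disc. Applying this in each variable, and then Cauchy's estimates, we see that the absolute values of the coefficients of our polynomial sum to at most $12^{2M\nu}$. This bound persists when each $u^\pm_{j,l}$ is written out as a mean of digits.

Each resulting monomial is a product of at most $2M\nu$ digits, and each digit depends on at most $2^s+1$ of the $\sigma_Q$. The monomial is therefore the output of a procedure with at most $J^cM$ readings. Taking expectations term by term and using (3.2), we obtain

$$\|Z_y\|_*\le\exp(J^ck_0).\tag{3.10}$$

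*The network.* Let $p(z)$ be the probability of a majority of successes in an odd number of independent trials with success probability $z$. With at most $cJ$ trials, $p\le\epsilon$ on $[0,1/4]$ and $p\ge1-\epsilon$ on $[3/4,1]$. Put

$$H:=-1+\epsilon\sum_{1\le i\le2/\epsilon}p(Z_{-1+i\epsilon}).$$

By (3.9), $|H(L(f))-\operatorname{Med}f|\le cJ\epsilon$ on $K_\alpha$. By (3.10), $\|H\|_*\le\exp(J^ck_0)$. Lemma 3.1 now gives a network with error at most $cJ\epsilon$ and at most $\exp(J^c\epsilon^{-1/\theta})$ neurons. We take the largest $J$ for which this number does not exceed $N$. Then $J\sim\log\log N$, and (2.3) follows for large $N$. For bounded $N$, the zero network suffices.

*The case $\alpha<1$.* Let $S_hf$ be the piecewise multilinear interpolant of $f\in K_\alpha$ on a uniform grid of mesh $h\le1$. Then $\|f-S_hf\|_\infty\le ch^\alpha$, and a fixed multiple of $h^{1-\alpha}S_hf$ belongs to $K_1$. Let $E$ be the right side of (2.3) for $\alpha=1$. Since $S_h$ is linear and the median is positively homogeneous, we obtain a network with $N$ neurons and error at most $c(h^\alpha+h^{\alpha-1}E)$ on $K_\alpha$. For large $N$, the choice $h\sim E$ gives $cE^\alpha$, as required. $\square$

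We turn to Theorem 2.2, for which we quote two results.

For $\chi:\{0,1\}^\nu\to\{-1,1\}$, let $\deg_{1/3}\chi$ be the least degree of a real polynomial which is within $1/3$ of $\chi$ everywhere on $\{0,1\}^\nu$. The $(2\nu,\nu,\chi)$-*pattern matrix* has rows indexed by strings of $\nu$ pairs of bits. A column selects one bit from each pair and specifies whether to negate it. The entry is the value of $\chi$ at the $\nu$ resulting bits.

By Sherstov's theorem [18, Theorem 1.4], every real matrix which is entrywise within $1/6$ of this matrix has rank at least $2^{\deg_{1/3}\chi}/49$. Suppose now that $1\le k\le\nu/2$, and that $\chi=1$ exactly when at least $k$ bits equal $1$. Then Paturi's theorem ([15]; see [18, Theorem 2.6]) gives $\deg_{1/3}\chi\ge c\sqrt{\nu k}$, with an absolute constant.

**Lemma 3.6** *Let $n=4\nu$, $1\le k\le\nu/2$, and $\Lambda\ge1$. Let $H$ have Lipschitz constant at most $\Lambda$ on $[-1,3]^n$. Suppose that, for $x\in\{0,1,2\}^n$, the value $H(x)$ is $1$ if at least $k$ coordinates equal $2$, and is $0$ otherwise. Let $G(x)=\sum_{i=1}^N\phi_i(A_ix)$, with $d\times n$ matrices $A_i$ and locally bounded Borel functions $\phi_i$. If $|G-H|\le1/24$ on $[-1,3]^n$, then*

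$$\sqrt{nk}\le c\big(\log N+d\log(n\Lambda)\big).$$

PROOF. Let $q:=\lceil3000n\Lambda^2\rceil$, and let $\kappa(u)$ be the multiple of $\cos^{2q}(\pi u/2)$ with integral $1$ over a period. In this proof, integrals are ordinary Lebesgue integrals. With $e:=(1/2,\dots,1/2)$ and $a,b\in\{0,1\}^n$, put

$$T_a(z):=\prod_{j=1}^n\kappa(z_j+1/2-a_j),\qquad W(a,b):=\int_{[-1,1]^n}G(z+e+b)\,T_a(z)\,dz .$$

We have $\int_{-1}^1\sin^2(\pi u/2)\kappa(u)\,du=1/(2q+2)$, and $|u|\le3|\sin(\pi u/2)|$ for $|u|\le3/2$. Hence the mean of $|z+e-a|^2$ under the density $T_a$ is at most $9n/(2q+2)$. It follows that

$$|W(a,b)-H(a+b)|\le1/12 .$$

Divide the coordinates into blocks of four. Keep the rows $a$ in which every block has the form $(y,1-y,y',1-y')$, and the columns $b$ with exactly one $1$ in each block. On these rows and columns, $2H(a+b)-1$ is the pattern matrix described above. Therefore

$$1+\operatorname{rank}W\ge2^{c\sqrt{nk}}/49.\tag{3.11}$$

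To bound the rank from above, we use the identity

$$\int_{-1}^1e^{i\pi lu}e^{i\xi u}\,du=\frac{2(-1)^l\sin\xi}{\xi+\pi l},\qquad l\in\mathbb Z .$$

Since $\kappa$ contains only frequencies $\pi l$ with $|l|\le q$,

$$\int_{[-1,1]^n}T_a(z)e^{i\xi\cdot z}\,dz=p_a(\xi)\prod_{j=1}^n\frac{\sin\xi_j}{\prod_{|l|\le q}(\xi_j+\pi l)},$$

where $p_a$ is a polynomial of total degree at most $2qn$. The last product is entire and does not depend on $a$.

Fix one matrix $A_i$. The polynomials $p_a(A_i^Tw)$, $w\in\mathbb R^d$, span a space of dimension at most $(2qn+1)^d$. Suppose that $\sum_a\lambda_ap_a(A_i^Tw)\equiv0$. Then the image under $A_i$ of the measure $\sum_a\lambda_aT_a(z)\,dz$ on the cube has zero Fourier transform, and so vanishes. Thus the same linear relation holds among the rows of the contribution of $\phi_i$ to $W$. Consequently,

$$\operatorname{rank}W\le N(2qn+1)^d .$$

Comparison with (3.11) proves the lemma. $\square$

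PROOF OF THEOREM 2.2. We embed a function $H$ as in Lemma 3.6 into the median. Let $m$ be a positive even integer, and put $\beta:=\max(\alpha,1)$ and $n:=4m^s$. Set

$$k:=\begin{cases}\lceil m^{s-\beta}/2\rceil,&\beta\le s,\\ m^s/2,&\beta>s,\end{cases}\qquad h:=c_3\min\Big(m^{-s},\frac{m^{-\beta}}k\Big),\qquad\epsilon:=h^{\min(\alpha,1)},$$

where $c_3\le1/8$ is a small constant, and write $\ell:=\sqrt{nk}$. If $\beta\le s$, then $\ell\sim m^{s-\beta/2}$ and $h\sim m^{-s}$. If $\beta>s$, then $\ell\sim m^s$ and $h\sim m^{-s-\beta}$. In every case,

$$\epsilon\sim\ell^{-\theta}.\tag{3.12}$$

Choose $n$ disjoint open balls of radius $\rho:=1/(32m)$, with centers $t^j$, in the part of $I$ where $t_1\le-3/4$. Let $B_j$ be the concentric open balls of radius $\rho/2$, and let $\lambda\sim m^{-s}$ be their common measure. Put $b:=(2k-1)\lambda$. Since $n\lambda\le1/8$ and $k\le n/8$, we have $b\le1/32$.

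For $x\in[-1,3]^n$, we define a signal $f_x$ which is affine in $x$. If $\alpha<1$, let $w(u):=\min(1,\max(u,0)/h)$ and

$$f_x(t):=\epsilon\,w(t_1-b)+\epsilon\sum_{j=1}^n(x_j-1)\,w\big(\rho/2-|t-t^j|\big).$$

This function is bounded by $2h^\alpha$ and has Lipschitz constant at most $2h^{\alpha-1}$.

If $\alpha\ge1$, we fix three smooth functions:

- $w_0$ is odd and nonnegative on $[0,\infty)$, with $w_0(u)=u$ on $[0,1/8]$ and $w_0=0$ on $[1/4,\infty)$;
- $w_1$ has values in $[0,1]$, vanishes on $(-\infty,0]$, and equals $1$ on $[1/8,\infty)$;
- $w_2:\mathbb R^s\to[0,1]$ is supported in the open unit ball, and equals $1$ for $|z|\le1/2$.

With $z^j:=(t-t^j)/\rho$, let

$$f_x(t):=w_0(t_1-b)+\epsilon\,w_1(t_1-b)+m^{-\alpha}\sum_{j=1}^nw_2(z^j)\big(x_j-1-4|z^j|^2\big).$$

The derivatives of order $l\le r+1$ of the last term are bounded by $cm^{l-\alpha}$.

In both cases, $c_4f_x\in K_\alpha$ for a constant $c_4$ and all $x\in[-1,3]^n$. For $x\in\{0,1,2\}^n$, let $S:=\{j:x_j=2\}$. Both constructions have the following properties.

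(i) $f_x\le0$ outside $\{t_1>b\}\cup\bigcup_{j\in S}B_j$.

(ii) $f_x\ge\epsilon$ on $\{t_1\ge b+h\}$, and on a part of each $B_j$, $j\in S$, of measure at least $\lambda(1-chm^\beta)$, where $c$ does not depend on $c_3$.

(iii) $f_x=0$ for $-3/4\le t_1\le-1/4$, and $f_x=\epsilon$ for $t_1\ge1/2$.

By (iii), $0\le f_x\le\epsilon$ on at least half of $I$, so $0\le\operatorname{Med}f_x\le\epsilon$. If $S$ has fewer than $k$ elements, (i) gives

$$|\{f_x>0\}|\le\frac{1-b}2+(k-1)\lambda<\frac12,$$

and hence $\operatorname{Med}f_x=0$. If $S$ has at least $k$ elements, (ii) gives

$$|\{f_x\ge\epsilon\}|\ge\frac{1-b-h}2+k\lambda(1-chm^\beta)=\frac12+\frac\lambda2-\frac h2-ck\lambda hm^\beta\ge\frac12,$$

provided that $c_3$ is small enough. Hence $\operatorname{Med}f_x=\epsilon$.

Thus $H(x):=\epsilon^{-1}\operatorname{Med}f_x$ satisfies the hypotheses of Lemma 3.6 with $\Lambda=1/\epsilon$. Suppose that the left side of (2.4) is at most $c_4\epsilon/24$. Since $f_x$ is affine in $x$, the function

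$$G(x):=(c_4\epsilon)^{-1}\sum_{i=1}^N\phi_i\big(L_i(c_4f_x)\big)$$

has the form required in that lemma, and $|G-H|\le1/24$. Since $\log(n\Lambda)\le c\log(2\ell)$, we obtain $\ell\le c(\log N+d\log(2\ell))$. For every $\eta>0$,

$$d\log(2\ell)\le\eta\ell+d\log(2d/\eta).$$

Taking $\eta$ to be a small constant gives

$$\ell\le c_5\big(\log N+d\log(2d)\big).$$

Choose the least positive even $m$ for which this inequality fails. Then $\ell\sim\log N+d\log(2d)$, and the left side of (2.4) exceeds $c_4\epsilon/24$. The theorem follows from (3.12). $\square$

For the comparison made in Section 2, use the same argument with $k=1$, $f_x=m^{-\alpha}\sum_j(x_j-1)w_2(z^j)$, and $H(x)=m^\alpha\max f_x$. Here $\ell\sim m^{s/2}$, which gives (2.4) for the maximum with the exponent $2\alpha/s$.

## 4 Conclusions

We have found the exponent of best uniform approximation of the median by generalized translation networks, on Hölder balls of every order and in every dimension. For this system, the exponent $\alpha/s$ of Mhaskar and Hahm can be raised to the number $\theta$ in (2.2), using their activation functions. It cannot be raised further by any choice of weights, linear measurements, or locally bounded Borel activation functions of a fixed number of variables.

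The two bounds differ by a power of $\log\log N$, and we have not determined whether such a factor is necessary. Our networks are designed for the median and are obtained by a probabilistic argument; we give no procedure for training them from data.
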